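\documentclass[a4paper,USenglish]{lipics-v2021}
\usepackage{amsmath,amsthm,amssymb}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\linspan}{span}
\DeclareMathOperator{\past}{past}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\title{The Dimension Cost of Deadlines in Asymptotic Subspace Consensus}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\nolinenumbers
\hideLIPIcs

\begin{document}

\maketitle

\begin{abstract}
In asymptotic subspace consensus, $n$ processes with initial vectors in $\IR^d$ must converge onto a common affine subspace.
Függer and Nowak proved that dimension $k-1$ is attainable in every $k$-rooted oblivious message adversary, and left open how fast it can be reached.
We show that guarantees on the distance to the agreed subspace cost dimensions.
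Our lower bounds are for deterministic algorithms and the adversary of all $k$-broadcastable graphs, $k\geq 2$.

For large enough $n$ and $d$, meeting $q$ deadlines with sufficiently fast decreasing precisions requires dimension $(q+1)(k-1)$.
Averaging attains this dimension whenever the deadlines are late enough.
A convergence rate that is valid for all graph sequences, however slow, requires dimension at least $m^{1-1/k}/k-1$, where $m=\min\{n,d+1\}$.
Finally, for $n\geq 2d+2$ and a class of algorithms that includes equal neighbor averaging and MidExtremes, we construct a single execution with two roots that violates a prescribed rate infinitely often for every hyperplane.
\end{abstract}

\section{Introduction}

Processes that cannot agree exactly on a position or an estimate can often still approach a common value.
In asymptotic consensus, each of $n$ processes holds a vector in $\IR^d$ and updates it in rounds, and all vectors must tend to one point of the initial convex hull.
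In dynamic networks, the problem is usually studied against an oblivious message adversary, which picks the communication graph of each round from a fixed set.

For this problem, solvability comes with speed.
Charron-Bost, Függer, and Nowak~\cite{CBFN15} showed that it is solvable exactly if all graphs are rooted, and that averaging then approaches the limit at a geometric rate that holds for all graph sequences.
The midpoint algorithm with relaying is faster~\cite{CBFN16}, and Függer, Nowak, and Schwarz~\cite{FNS21} proved it asymptotically optimal.
Its multidimensional relatives include Centroid~\cite{CBFN16c}, MidExtremes~\cite{FN18}, and BallMidpoint, recently analyzed in dynamic networks by Aab, Melnyk, and Schmid~\cite{AMS26}.

Függer and Nowak~\cite{FN26} extended the theory to graphs with up to $k$ roots.
They ask only that all outputs converge onto a common affine subspace $E$ of dimension $s$, and show that this is possible exactly if all graphs are $(s+1)$-rooted.
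For $k=d$, they also prove that the volume of the convex hull of the outputs decays geometrically.
They list the speed of convergence to a given dimension as an open problem.

This work studies that speed in terms of the quantity in the problem's specification, the distance of the outputs to $E$.
A small volume places the outputs near some subspace, but not necessarily near $E$.
Consider three processes that start at the corners of a triangle and average what they receive.
For $T$ rounds, process~2 listens to process~1, and process~3 is isolated.
From then on, processes~1 and~2 hear nobody else, and process~3 listens to process~1.
Every graph has two roots.
Processes~1 and~2 stop at distinct points, so $E$ is the line through their initial vectors.
In round $T$, process~3 is as far from this line as it was at the start.

One could hope to repair this with a better algorithm, or by allowing $E$ a few more dimensions.
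We show that no number of additional dimensions that depends only on $k$ is enough, for any deterministic algorithm.

\paragraph*{Results and outline}

Sections~\ref{sec:model} and~\ref{sec:problem} give the model and two kinds of guarantees.
A \emph{deadline} $(T,\eps)$ requires the outputs to be within relative distance $\eps$ of $E$, and of the initial convex hull, from round $T$ on.
A \emph{convergence rate} is any bound on the distance to $E$ that tends to zero and does not depend on the graph sequence.

In Section~\ref{sec:algos} we deduce from the volume bound of~\cite{FN26} that averaging meets any $q$ sufficiently late deadlines with $s=(q+1)(k-1)$.
Section~\ref{sec:analysis} contains our main results, three lower bounds for deterministic algorithms.
They hold in the adversary of all $k$-broadcastable graphs, $k\geq2$, in which every process hears directly from one of $k$ processes.

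\begin{itemize}
\item \emph{Each deadline costs exactly $k-1$ dimensions} (Section~\ref{sec:deadlines}).
If $n$ and $d$ are at least of order $kq^2$, and each precision is below a threshold that is exponentially small in the time of the previous deadline, then every algorithm needs $s\geq(q+1)(k-1)$.
The algorithm may know the deadlines.

\item \emph{A convergence rate costs polynomially many dimensions} (Section~\ref{sec:rates}).
With $m=\min\{n,d+1\}$, every algorithm with a convergence rate has $s+1\geq m^{1-1/k}/k$.
Thus two roots, which permit convergence onto a line, force dimension $\Omega(\sqrt m)$ once any rate is required.
If $m\leq k(k+1)/2$, a rate rules out dimension reduction altogether.

\item \emph{Standard algorithms are slow even in single executions} (Section~\ref{sec:single}).
Let $n\geq2d+2$, and suppose that an algorithm returns to consensus, with a rate, whenever the graphs become and remain $1$-broadcastable.
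Then for every $f(t)\to0$ it has one execution with two roots in which, for every hyperplane, the distance of the outputs exceeds $f(t)$ infinitely often.
This covers equal neighbor averaging, Centroid, MidExtremes, and BallMidpoint.
\end{itemize}

The closest earlier lower bound is that of~\cite{FN26}, which uses one static graph and gives $s\geq k-1$ in this adversary.
Ours reuse the same $k$ roots at different times to force more and more points close to $E$.
As in~\cite{FNS21}, we examine a process by letting it hear nobody else.
Linearly independent points come from the Sperner argument behind the impossibility of wait-free set agreement~\cite{BG93,HS99,SZ00}.
Independence alone does not suffice, because an early point is tied to $E$ only with the precision in force at its time, and later processes can align their outputs with it to within that precision.
We therefore fix the later part of the execution first, and only then choose which processes were isolated earlier.

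Section~\ref{sec:conclusion} lists what remains open.

\section{Computational Model}\label{sec:model}

We follow the model of~\cite{FN26}.
The processes are $[n]=\{1,\dots,n\}$.
Each round $t\geq1$ has a directed communication graph $G_t$ on $[n]$ with all self-loops.
Process $i$ \emph{hears} $j$ in round $t$ if $(j,i)$ is an edge of $G_t$, and it is \emph{deaf} if it hears only itself.

The \emph{view} of process $i$ is initially $(i,x_i(0))$, where $x_i(0)\in\IR^d$ is its initial vector.
After round $t$, it consists of $i$ and the previous views of all processes that $i$ hears in that round.
We write $\past(v)$ for the set of processes that occur in a view $v$.
An \emph{algorithm} maps the view of $i$ after round $t$ to an output $x_i(t)\in\IR^d$.
This captures all deterministic algorithms, with no limits on memory or message size.
We set $P(t)=\conv\{x_i(t)\mid i\in[n]\}$ and write $D$ for the diameter of $P(0)$.
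All distances are Euclidean.

\paragraph*{Message adversaries}

An \emph{oblivious message adversary} is a non-empty set of communication graphs.
Its executions are given by arbitrary initial vectors and arbitrary infinite sequences of these graphs.
A graph is \emph{$k$-rooted} if all its vertices can be reached from some set of at most $k$ vertices.
It is \emph{$k$-broadcastable} if they can all be reached from such a set along single edges.
An adversary is $k$-rooted if each of its graphs is.
We denote by $\B_k$ the adversary of all $k$-broadcastable graphs on $[n]$.
Lower bounds for $\B_k$ carry over to every adversary that contains it, in particular to that of all $k$-rooted graphs.

The product of a sequence of graphs has an edge $(j,i)$ if a message relayed along the sequence gets from $j$ to $i$.
For the upper bound we need a result of El-Hayek, Henzinger, and Schmid, in the form stated in~\cite[Theorem~1]{FN26}.

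\begin{theorem}[\cite{EHS23}]\label{thm:ehs}
Let $\tau=\lceil(\pi^2/6+1)n+1\rceil$.
The product of $\tau$ graphs on $[n]$, each of them $k$-rooted, is $k$-broadcastable.
\end{theorem}

\paragraph*{Snapshot graphs and schedules}

An ordered partition $(Q_1,\dots,Q_b)$ of a set $S$ into non-empty classes defines a \emph{snapshot graph} on $S$, in which the processes of $Q_r$ hear exactly $Q_1\cup\dots\cup Q_r$.
These are the immediate snapshots of~\cite{BG93,SZ00}.
They are $1$-broadcastable, and there are at most $|S|^{|S|}$ of them.

A \emph{schedule} on a set $A$ of processes is a finite sequence of non-empty subsets of $A$, called steps.
A \emph{play} of the schedule selects a snapshot graph on each step.
The steps are applied in order: the processes of a step update their views according to its graph, and all others keep theirs.
Unless stated otherwise, plays start from the initial views.
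A play need not be an execution, since processes may take different numbers of steps.

\section{Subspace Consensus with Deadlines}\label{sec:problem}

A sequence \emph{converges onto} a set if its distance to the set tends to zero.
For $d>s$, an algorithm solves \emph{$d$-to-$s$-dimensional asymptotic subspace consensus}~\cite{FN26} in an adversary if each execution has the following properties.
\begin{description}
\item[(Subspace Agreement)] The outputs of all processes converge onto one affine subspace $E$ of dimension $s$.
\item[(Validity)] The outputs of all processes converge onto $P(0)$.
\end{description}
For short, we say that it solves the \emph{$(d,s)$-problem}.

\begin{definition}[Deadlines]
A deadline is a pair $(T,\eps)$ of a round $T\geq1$ and a precision $\eps\in(0,1]$.
A solution of the $(d,s)$-problem \emph{meets} the deadlines $(T_1,\eps_1),\dots,(T_q,\eps_q)$ if, in each execution, the subspace $E$ can be chosen so that in addition:
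\begin{description}
\item[(Timeliness)] For all $j\in[q]$, $t\geq T_j$, and $i\in[n]$, the output $x_i(t)$ is within distance $\eps_jD$ of $E$ and within distance $\eps_jD$ of $P(0)$.
\end{description}
\end{definition}

The condition on $P(0)$ excludes algorithms that output a constant until the last deadline has passed.

\begin{definition}[Convergence rate]
A solution of the $(d,s)$-problem \emph{has a convergence rate} if for all initial vectors there is a sequence $\rho(t)\to0$ with the following property.
In each execution from these vectors, $E$ can be chosen so that $\dist(x_i(t),E)\leq\rho(t)$ for all $i$ and $t$.
\end{definition}

The sequence $\rho$ may decay arbitrarily slowly and may depend on everything except the graph sequence.
No rate is required for (Validity).
In both definitions, $E$ may be chosen with knowledge of the entire execution, and no process has to know it.

\section{Averaging Algorithms}\label{sec:algos}

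In an \emph{averaging algorithm}, $x_i(t)$ is a convex combination of the vectors $x_j(t-1)$ of the processes $j$ that $i$ hears.
It is \emph{$\alpha$-safe}~\cite{CBFN16}, for $0<\alpha<1$, if each of these vectors has weight at least $\alpha$.
The equal neighbor algorithm takes their mean and is $1/n$-safe.
We use the following volume bound.

\begin{lemma}[{\cite[Lemma~10]{FN26}}]\label{lem:volume}
Let $y_1,\dots,y_n\in\IR^k$, let $M\subseteq[n]$ with $|M|\leq k$, and let $0<\beta<1$.
Suppose each of $y'_1,\dots,y'_n$ is a convex combination of the $y_j$ with total weight at least $\beta$ on $M$.
Then $\vol(\conv\{y'_1,\dots,y'_n\})\leq(1-\beta^k)\vol(\conv\{y_1,\dots,y_n\})$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $k\geq1$ and $d>s\geq(q+1)(k-1)$.
There is a constant $c_1=c_1(n,k,\alpha)$ such that, in every $k$-rooted oblivious message adversary, every $\alpha$-safe averaging algorithm solves the $(d,s)$-problem and meets any $q$ deadlines with $T_j\geq c_1\log(2/\eps_j)$ for all $j$.
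\end{theorem}
\begin{proof}
The compact sets $P(t)$ are nested.
Hence the outputs stay in $P(0)$ and converge onto the non-empty set $P^*=\bigcap_tP(t)$.
Fix $y\in P^*$.

By Theorem~\ref{thm:ehs}, any $\tau$ consecutive rounds form a step as in Lemma~\ref{lem:volume}, with $\beta=\alpha^\tau$.
Projections preserve convex combinations.
So the orthogonal projection of $P(t)$ to any $k$-dimensional subspace has volume at most $(1-\beta^k)^{\lfloor t/\tau\rfloor}D^k$.

Given $t$, choose $v_1,\dots,v_k\in P(t)-y$ in this order, with $v_r$ at the largest possible distance $\lambda_r$ from $\linspan(v_1,\dots,v_{r-1})$.
Then $\lambda_1\geq\dots\geq\lambda_k$.
If $\lambda_k>0$, the simplex with vertices $y,y+v_1,\dots,y+v_k$ lies in $P(t)$ and has $k$-dimensional volume at least $\lambda_k^k/k!$.
Projecting to its direction space gives
\begin{equation}\label{eq:thin}
\lambda_k\leq k\,(1-\beta^k)^{\lfloor t/\tau\rfloor/k}D\enspace.
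\end{equation}
Let $E_t$ be a $(k-1)$-dimensional affine subspace that contains $y+\linspan(v_1,\dots,v_{k-1})$.
All of $P(t)$ is within distance $\lambda_k$ of $E_t$.
For a suitable $c_1$, the bound~\eqref{eq:thin} is at most $\eps D$ whenever $\eps\leq1$ and $t\geq c_1\log(2/\eps)$.

By compactness, a subsequence of the $E_t$ converges to a $(k-1)$-dimensional affine subspace $E_\infty$, which contains $P^*$ by~\eqref{eq:thin}.
The subspaces $E_{T_1},\dots,E_{T_q},E_\infty$ all contain $y$, so their affine hull has dimension at most $(q+1)(k-1)$.
Any $s$-dimensional $E$ that contains this hull is as required.
\end{proof}

\section{Analysis}\label{sec:analysis}

We identify $\IR^d$ isometrically with the hyperplane of vectors in $\IR^{d+1}$ whose coordinates sum to~$1$.
An $s$-dimensional affine subspace $E$ of this hyperplane spans a linear subspace $F\supseteq E$ of dimension $s+1$.
From now on, $F$, $L$, and $W$ denote linear subspaces of $\IR^{d+1}$.

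For $m\leq\min\{n,d+1\}$, the \emph{standard initial vectors} are the basis vectors $x_i(0)=e_i$ for $i\leq m$, and $x_i(0)=e_1$ for $i>m$.
They satisfy $D\leq\sqrt2$.
Executions start from them unless stated otherwise.

\subsection{Solo Values and Independent Labels}\label{sec:tools}

We measure how nearly $F$ contains $L$ by the \emph{gap}
\[
\gamma(L,F)=\max\{\dist(u,F)\mid u\in L,\ \lVert u\rVert\leq1\}\enspace.
\]
The following elementary facts are proved in the Appendix.

\begin{lemma}\label{lem:gap}
The gap has the following properties.
\begin{enumerate}
\item If $\gamma(L,F)<1$, then $\dim L\leq\dim F$.
\item $\gamma(L',F)\leq\gamma(L',L)+\gamma(L,F)$.
\item If $\lVert p\rVert\leq1$ and $\dist(p,L)\geq\delta>0$, then $\gamma(L+\IR p,F)\leq\frac2\delta\big(\gamma(L,F)+\dist(p,F)\big)$.
\item Every sequence of $r$-dimensional subspaces $L_\nu\supseteq L$ has a subsequence along which $\gamma(L',L_\nu)\to0$ for some $r$-dimensional $L'\supseteq L$.
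\end{enumerate}
\end{lemma}

Fix an algorithm that satisfies (Validity) in $\B_k$, and let $v$ be a view of process $i$ in one of its executions.
If $i$ is deaf from then on, its outputs depend only on $v$.

\begin{lemma}\label{lem:solo}
These outputs have an accumulation point in $\conv\{x_\ell(0)\mid\ell\in\past(v)\}$.
\end{lemma}
\begin{proof}
Continue the execution with $i$ deaf and heard by everybody.
Change the initial vectors of all processes outside $\past(v)$ to $x_i(0)$.
This does not alter the views of $i$.
By (Validity), its outputs converge onto the stated compact set.
\end{proof}

For each $v$ we fix one such point $\sigma(v)$ and call it the \emph{solo value} of $v$.
It has norm at most~$1$.

A \emph{labeling} of a schedule on $A\subseteq[m]$ assigns to each view $v$ that occurs at the end of a play a vector in $\conv\{e_\ell\mid\ell\in\past(v)\}$.
In a given play, the label of a process is that of its final view.

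\begin{lemma}\label{lem:sperner}
For every schedule on a non-empty set $A\subseteq[m]$ and every labeling, there is a play in which the labels of the processes in $A$ are linearly independent.
\end{lemma}

This is a form of Sperner's lemma, and we claim no novelty for it.
The Appendix gives a direct proof.
It combines the pairing of executions used by Attiya and Rajsbaum~\cite{AR02} and Attiya and Paz~\cite{AP12} with a sum of signed volumes, as in McLennan and Tourky~\cite{MT08}.

\subsection{Finitely Many Deadlines}\label{sec:deadlines}

Our first lower bound shows that the dimension in Theorem~\ref{thm:upper} cannot be improved by any algorithm.

\begin{theorem}\label{thm:deadlines}
Let $k\geq2$, $q\geq1$, and $m=q+1+(k-1)\binom{q+2}{2}$, and suppose $\min\{n,d+1\}\geq m$.
There is a constant $c_2=c_2(k,q)$ with the following property.
Let $0=T_0<T_1<\dots<T_q$, and let $0<\eps_j\leq2^{-c_2(T_{j-1}+1)}$ for all $j\in[q]$.
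If an algorithm solves the $(d,s)$-problem in $\B_k$ and meets the deadlines $(T_1,\eps_1),\dots,(T_q,\eps_q)$, then $s\geq(q+1)(k-1)$.
\end{theorem}

The bound on $\eps_j$ does not involve $T_j$, so the algorithm may be given any amount of time to reach each precision.

The proof needs a quantitative version of Lemma~\ref{lem:sperner}.
Call a tuple of $a$ vectors \emph{$\delta$-wide} if every linear subspace of dimension less than $a$ has distance more than $\delta$ from at least one of them.
The next lemma makes several blocks of labels wide in the same play.
The width of a block does not depend on how many values the other blocks can take, which is what decouples $\eps_j$ from $T_j$.

\begin{lemma}\label{lem:wide}
Consider a labeled schedule on $[m]$ and a partition of $[m]$ into blocks $A_j$.
Suppose that the tuple of labels of $A_j$ takes at most $N_j$ values over all plays, and set $\delta_j=(2^{m+3}m^3N_j)^{-1}$.
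Then there is a play in which, for every $j$, the labels of $A_j$ are $\delta_j$-wide.
\end{lemma}
\begin{proof}
\emph{Choice of a target vector.}
Let $Y$ be a possible tuple of labels of $A_j$ that is not $\delta_j$-wide.
Then some $W$ with $\dim W<|A_j|$ is within distance $\delta_j$ of every point of $Y$, and hence of every point of $\conv Y$.
For each $J\subseteq[m]$ with $|J|=|A_j|$, choose a unit vector $u=u_{j,Y,J}$ that is supported on $J$ and orthogonal to $W$.
It satisfies
\begin{equation}\label{eq:narrow}
|\langle u,p\rangle|\leq\delta_j\qquad\text{for all }p\in\conv Y\enspace.
\end{equation}
Let $z$ be uniformly distributed in $[1,2]^m$.
Some coordinate of $u$ has absolute value at least $m^{-1/2}$, so $|\langle u,z\rangle|\leq2m\delta_j$ has probability at most $4m^{3/2}\delta_j$.
There are at most $m$ blocks, and at most $2^mN_j$ pairs $(Y,J)$ for block $j$.
These probabilities therefore sum to less than~$1$, and we can fix $z$ with
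\begin{equation}\label{eq:generic}
|\langle u_{j,Y,J},z\rangle|>2m\delta_j\qquad\text{for all such }j,Y,J\enspace.
\end{equation}

\medskip
\noindent\emph{An auxiliary labeling.}
Given $w\geq1$, append to the schedule $w$ copies of the step $A_j$, for each $j$.
In the new steps, every process starts with its label and repeatedly replaces its vector by the mean of the vectors it hears.
Its vector is a function of its view $v$, is supported on $\past(v)$, and stays in the convex hull of the labels of its block.
In each step, all processes of the block give weight at least $1/m$ to a common vector.
So the final vectors of a block have diameter at most $\sqrt2(1-1/m)^w$.

Give a process with final vector $p$ the new label $e_\ell$, where $\ell$ is the first index that maximizes $p_\ell/z_\ell$.
The maximum is at least $1/(2m)$.
In particular $p_\ell>0$, so this is a labeling.
By Lemma~\ref{lem:sperner}, all new labels are distinct in some play.

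\medskip
\noindent\emph{Passing to the limit.}
Let $w\to\infty$ along a subsequence on which the play of the original schedule and the new labels are constant, and the final vectors converge.
Let $Y_j$ be the tuple of original labels of $A_j$ in this play, and let $J_j$ be the set of indices of its new labels.
Then $|J_j|=|A_j|$.

The vectors of $A_j$ have a common limit $p\in\conv Y_j$, and every $\ell\in J_j$ maximizes $p_\ell/z_\ell$.
Hence there is a $\theta\geq1/(2m)$ with $p_\ell=\theta z_\ell$ for all $\ell\in J_j$.
If $Y_j$ were not $\delta_j$-wide, then $u=u_{j,Y_j,J_j}$ would satisfy $|\langle u,p\rangle|=\theta|\langle u,z\rangle|>\delta_j$ by~\eqref{eq:generic}.
This contradicts~\eqref{eq:narrow}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deadlines}]
Partition $[m]$ into blocks $A_1,\dots,A_{q+1}$ of sizes
\[
a_j=1+(q+2-j)(k-1)\enspace.
\]
Thus $a_{q+1}=k$ and $a_j=a_{j+1}+k-1$.
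Set $B_j=A_{j+1}\cup\dots\cup A_{q+1}$.

\medskip
\noindent\emph{The executions.}
For $j\in[q]$, phase $j$ consists of the rounds $T_{j-1}+1,\dots,T_j$.
In this phase, the processes of $B_j$ communicate by snapshot graphs on $B_j$ and hear nobody else.
A set $K_j\subseteq A_j$ of $k-1$ processes is deaf, and all remaining processes of $[n]$ hear all of $B_j$.
After round $T_q$, the $k$ processes of $A_{q+1}$ are deaf forever, and all others hear them.
All these graphs are $k$-broadcastable.

The snapshot graphs form a play of the schedule that has $T_j-T_{j-1}$ steps $B_j$ for $j=1,\dots,q$.
The final view of $i\in A_j$ in the play equals its view after round $T_{j-1}$ in the execution.
This view does not depend on $K_1,\dots,K_q$.
We may thus choose the play first and these sets afterwards.

\medskip
\noindent\emph{Choice of the play.}
Label each $i\in A_{q+1}$ with the solo value $p_i$ of its final view.
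For $i\in A_j$ with $j\leq q$ and final view $v$, consider its output in round $T_j$ if it is deaf throughout phase $j$.
This output is determined by $v$.
Changing the initial vectors outside $\past(v)$ to $e_i$ and applying (Timeliness), we see that it is within distance $\sqrt2\eps_j$ of $\conv\{e_\ell\mid\ell\in\past(v)\}$.
Let the label $p_i$ be the nearest point of this set.

In any of our executions, let $F$ be the span of the subspace $E$.
By (Subspace Agreement) and (Timeliness),
\begin{equation}\label{eq:pinned}
p_i\in F\quad\text{for }i\in A_{q+1}\enspace,\qquad
\dist(p_i,F)\leq3\eps_j\quad\text{for }i\in K_j\enspace.
\end{equation}

The labels of $A_j$ depend only on the first $T_{j-1}$ steps.
We apply Lemma~\ref{lem:wide} with $N_j=m^{mT_{j-1}}$ and fix a play in which the labels of each $A_j$ are $\delta_j$-wide.
Note that $1>\delta_1\geq\dots\geq\delta_{q+1}$.

\medskip
\noindent\emph{Choice of the deaf processes.}
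We proceed backwards in time.
The labels of $A_{q+1}$ span a subspace $L_{q+1}$ of dimension $a_{q+1}$.
Given $L_{j+1}$ of dimension $a_{j+1}$, add $k-1$ labels of $A_j$ one at a time, each at distance more than $\delta_j$ from the current span.
Wideness allows this as long as the span has dimension less than $a_j$.
Let $K_j$ be the set of chosen processes, and let $L_j$ be the resulting subspace of dimension $a_j$.
This determines the execution, and we fix its $F$.

Put $\gamma_j=\gamma(L_j,F)$.
By~\eqref{eq:pinned}, $\gamma_{q+1}=0$.
By~\eqref{eq:pinned} and Lemma~\ref{lem:gap}(3), adding one label of $K_j$ multiplies the sum of the gap and $3\eps_j$ by at most $2/\delta_j+1\leq3/\delta_j$.
Hence $\gamma_j\leq(3/\delta_j)^{k-1}(\gamma_{j+1}+3\eps_j)$.
Since $q(k-1)\leq m$, this gives
\[
\gamma_1\leq\sum_{j=1}^q3\eps_j\Big(\frac3{\delta_j}\Big)^m
=3\,(3\cdot2^{m+3}m^3)^m\sum_{j=1}^q\eps_j\,m^{m^2T_{j-1}}\enspace.
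\]
Choose $c_2$ so that $2^{c_2}$ exceeds both $m^{m^2}$ and $3q(3\cdot2^{m+3}m^3)^m$.
Then $\gamma_1<1$, and Lemma~\ref{lem:gap}(1) yields $s+1\geq a_1=1+(q+1)(k-1)$.
\end{proof}

The conditions of Theorems~\ref{thm:upper} and~\ref{thm:deadlines} can be satisfied together by choosing $\eps_1,T_1,\eps_2,T_2,\dots$ in this order.
For such deadlines, the optimal dimension is determined exactly.

\begin{corollary}\label{cor:tight}
Let $k$, $q$, $n$, $d$, and the deadlines be as in Theorem~\ref{thm:deadlines}, and suppose $T_j\geq c_1(n,k,1/n)\log(2/\eps_j)$ for all $j$.
Let $s<d$.
In any $k$-rooted oblivious message adversary that contains $\B_k$, the $(d,s)$-problem has a solution that meets the deadlines if and only if $s\geq(q+1)(k-1)$.
\end{corollary}

\subsection{Convergence Rates}\label{sec:rates}

The previous proof isolates single processes.
When a guarantee holds in every round, we can instead isolate a whole group and attack it recursively with the remaining $k-1$ roots.

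\begin{theorem}\label{thm:rate}
Let $k\geq2$ and $m=\min\{n,d+1\}$.
If an algorithm solves the $(d,s)$-problem in $\B_k$ and has a convergence rate, then
\[
s+1\geq\frac{m^{1-1/k}}{k}
\qquad\text{and}\qquad
s+1\geq\min\Big\{m,\frac{k(k+1)}2\Big\}\enspace.
\]
\end{theorem}

By the second bound, dimension $k-1$ never admits a rate if $n>k$ and $d\geq k$.
Since $\B_k$ grows with $k$, the first bound gives $s=\Omega(m/\log m)$ for all $k\geq\ln m$.

For the proof, fix such an algorithm and its rate $\rho$ for the standard initial vectors.
A \emph{group} is a non-empty subset $A\subseteq[m]$.
A \emph{configuration} of $A$ is the tuple of views of its members after some round $t\geq0$ of an execution in $\B_k$.
For $j\leq k$, a \emph{$j$-run} from a configuration of $A$ is a continuation by finitely many $j$-broadcastable graphs with vertex set $A$.
Every run is part of an execution in $\B_k$: let the processes outside $A$ hear all of $A$, and let no process in $A$ hear them.
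A subspace $F$ \emph{fits} a run if $\dist(x_i(t),F)\leq\rho(t)$ for all $i\in A$ and all rounds $t$ of the run.

The next definition says that a group can force a subspace that nearly contains $L$ to nearly contain $L'$ as well.

\begin{definition}[Extension]
Let $L\subseteq L'$.
A configuration $C$ \emph{$j$-extends $L$ to $L'$} if, for every $\eps>0$, there are $\eta>0$ and a $j$-run from $C$ such that every $F$ that fits the run and has $\gamma(L,F)\leq\eta$ satisfies $\gamma(L',F)\leq\eps$.
It does so \emph{patiently} if, for every $\eps>0$ and every $w$, there are such an $\eta$ and such a run that starts with $w$ graphs that are $1$-broadcastable.

Let $g_j(C,L)$ be the maximum of $\dim L'-\dim L$ over all $L'$ to which $C$ $j$-extends $L$.
Let $g_j^*(C,L)$ be the same maximum for patient extensions.
\end{definition}

Both maxima exist, as $L'=L$ is always possible.
A patient group can wait for any length of time while using only one root.

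\begin{lemma}\label{lem:rules}
Let $C$ be a configuration of a group, let $L$ be a subspace, and let $1\leq j\leq k$.
\begin{enumerate}
\item $g_k(C,\{0\})\leq s+1$.
\item If $W$ is the span of the solo values of at most $j$ views in $C$, then $C$ $j$-extends $L$ to $L+W$.
\item Let $j\geq2$, and let the group be the disjoint union of groups $A$ and $B$.
If the restriction $C|_B$ patiently $j$-extends $L$ to $L'$, and $C|_A$ $(j-1)$-extends $L'$ to $L''$, then $C$ $j$-extends $L$ to~$L''$.
\item For all sufficiently large $w$, every configuration $C'$ reached from $C$ by a $1$-run of length $w$ satisfies $g_j(C',L)\leq g_j^*(C,L)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1)
Suppose $C$ $k$-extends $\{0\}$ to $L'$.
Take a run for $\eps=1/2$ and complete it to an execution.
The span $F$ of its subspace $E$ fits the run, and $\gamma(\{0\},F)=0$.
So $\gamma(L',F)\leq1/2$, and Lemma~\ref{lem:gap}(1) applies.

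(2)
We may assume that at least one view is chosen.
Make the owners of the chosen views deaf, and let the rest of the group hear them.
Solo values are accumulation points, and $\rho(t)\to0$.
Hence, for any $\eta>0$, every $F$ that fits a long enough run of this form is within distance $\eta$ of each chosen solo value.
Add these values to $L$ one at a time, skipping those already in the span.
If also $\gamma(L,F)\leq\eta$, then Lemma~\ref{lem:gap}(3) gives $\gamma(L+W,F)\leq c\eta$, with $c$ independent of $\eta$ and $F$.

(3)
Let $\eps>0$.
The extension by $C|_A$ provides an $\eta'>0$ and a $(j-1)$-run $R_A$, say of length $w$.
The patient extension by $C|_B$, applied with precision $\eta'$ and this $w$, provides an $\eta>0$ and a $j$-run $R_B$.
Perform both runs side by side for $w$ rounds, with no edges between $A$ and $B$.
These graphs are $j$-broadcastable because the first $w$ graphs of $R_B$ are $1$-broadcastable.
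Then finish $R_B$ while the processes of $A$ hear all of $B$.

A subspace $F$ that fits the combined $j$-run fits both $R_A$ and $R_B$.
So $\gamma(L,F)\leq\eta$ implies $\gamma(L',F)\leq\eta'$, which implies $\gamma(L'',F)\leq\eps$.

(4)
Suppose not.
Then there are configurations $C_\nu$, reached by $1$-runs whose lengths tend to infinity, that $j$-extend $L$ to subspaces $L_\nu$ of a common dimension $r>\dim L+g_j^*(C,L)$.
By Lemma~\ref{lem:gap}(4), we may assume that $\gamma(L',L_\nu)\to0$ for an $r$-dimensional $L'\supseteq L$.

Given $\eps$ and $w$, choose $\nu$ such that the run to $C_\nu$ has length at least $w$ and $\gamma(L',L_\nu)\leq\eps/2$.
Continue this run with one that extends $L$ to $L_\nu$ with precision $\eps/2$, and take the corresponding $\eta$.
By Lemma~\ref{lem:gap}(2), this shows that $C$ patiently $j$-extends $L$ to $L'$.
That contradicts the definition of $g_j^*(C,L)$.
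\end{proof}

We now turn an algorithm with small extensions into a labeling of small rank, which Lemma~\ref{lem:sperner} forbids.
The schedules that we use are called \emph{plans} and are defined recursively.
The empty schedule is a plan for every group.
If $A$ and $B$ are disjoint groups, then a plan for $A$, followed by any number of steps $B$, followed by a plan for $B$, is a plan for $A\cup B$.

Suppose a plan is played from a configuration.
Configurations are closed under restrictions and runs, and snapshot graphs are $1$-broadcastable.
By induction on the plan, each individual final view therefore occurs in an execution in $\B_k$ and has a solo value.
The \emph{outcome} of the play is the span of these solo values.
We write $\dim(W/L)=\dim(W+L)-\dim L$.

\begin{lemma}\label{lem:rank}
Let $1\leq j\leq k$ and $h\geq0$, and let $U$ be a group with $|U|\leq\binom{h+j}{j}$.
Let $\mathcal C$ be a finite set of pairs $(C,L)$ of a configuration of $U$ and a subspace.
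Then there is a plan for $U$ such that, for every $(C,L)\in\mathcal C$, the outcome $W$ of every play from $C$ satisfies
\[
\dim(W/L)\leq(h+1)\,g_j(C,L)\enspace.
\]
\end{lemma}
\begin{proof}
We use induction on $h+j$.
If $|U|\leq h+1$, take the empty plan.
Then $\dim(W/L)\leq h+1$.
If $\dim(W/L)>0$, some solo value lies outside $L$, and $g_j(C,L)\geq1$ by Lemma~\ref{lem:rules}(2).
This covers the cases $j=1$ and $h=0$.

Otherwise $j\geq2$, $h\geq1$, and $|U|\geq2$.
By Pascal's rule, $U$ is the disjoint union of groups $A$ and $B$ with
\[
|A|\leq\binom{h+j-1}{j-1}\qquad\text{and}\qquad|B|\leq\binom{h-1+j}{j}\enspace.
\]
For each $(C,L)\in\mathcal C$, choose a subspace $L'$ of largest dimension to which $C|_B$ patiently $j$-extends $L$.
Choose one $w$ for which Lemma~\ref{lem:rules}(4) holds for all pairs $(C|_B,L)$.
We apply the induction hypothesis twice:
\begin{itemize}
\item to $A$, with parameters $j-1$ and $h$, and the pairs $(C|_A,L')$;
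\item to $B$, with parameters $j$ and $h-1$, and the finitely many pairs $(C',L)$ in which $C'$ is reached from $C|_B$ by $w$ snapshot graphs on $B$.
\end{itemize}
The plan for $U$ consists of the resulting plan for $A$, then $w$ steps $B$, then the resulting plan for $B$.

Fix $(C,L)\in\mathcal C$ and a play.
Its outcome is the sum $W=W_A+W_B$ of the outcomes on $A$ and on $B$.
Set $a=g_{j-1}(C|_A,L')$ and $b=g_j^*(C|_B,L)=\dim L'-\dim L$.
If $C'$ is the configuration of $B$ after the $w$ steps, then
\[
\dim(W_B/L)\leq h\,g_j(C',L)\leq hb
\]
by the choice of $w$.
Furthermore,
\[
\dim(W_A/L)\leq\dim(W_A/L')+b\leq(h+1)a+b\enspace.
\]
Adding these gives $\dim(W/L)\leq(h+1)(a+b)$.
Finally, $a+b\leq g_j(C,L)$ by Lemma~\ref{lem:rules}(3).
\end{proof}

The binomial splitting in this proof is the one familiar from Griewank's checkpointing scheme~\cite{G92}, with roots in the role of checkpoints.

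\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{First bound.}
Let $h=\lceil k(m^{1/k}-1)\rceil$.
Then $\binom{h+k}{k}\geq(1+h/k)^k\geq m$, and $h+1\leq km^{1/k}$ because $k\geq2$.
Apply Lemma~\ref{lem:rank} with $U=[m]$, $j=k$, and the single pair $(C_0,\{0\})$, where $C_0$ is the initial configuration.
By Lemma~\ref{lem:solo}, the solo values form a labeling of the resulting plan.
By Lemma~\ref{lem:sperner}, some outcome has dimension $m$.
With Lemma~\ref{lem:rules}(1), we obtain
\[
m\leq(h+1)\,g_k(C_0,\{0\})\leq km^{1/k}(s+1)\enspace.
\]

\medskip
\noindent\emph{Second bound.}
For a group $U$, write $\IR^U=\linspan\{e_i\mid i\in U\}$.
Let $B$ be a group with $|B|\leq j\leq k$.
For every $w$, Lemmas~\ref{lem:solo} and~\ref{lem:sperner} give $w$ snapshot graphs on $B$ that lead from $C_0|_B$ to views whose solo values span exactly $\IR^B$.
By Lemma~\ref{lem:rules}(2), $C_0|_B$ thus patiently $j$-extends every $L$ to $L+\IR^B$.

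We claim that $C_0|_U$ $j$-extends every $L$ to $L+\IR^U$ whenever $|U|\leq j(j+1)/2$.
We have just shown this for $|U|\leq j$, which includes the case $j=1$.
For larger $U$, split off a group $B$ of size $j$.
The rest has size at most $(j-1)j/2$, so the claim follows from Lemma~\ref{lem:rules}(3) by induction on $j$.
Now take $j=k$ and $|U|=\min\{m,k(k+1)/2\}$, and apply Lemma~\ref{lem:rules}(1).
\end{proof}

\subsection{Single Executions}\label{sec:single}

Theorem~\ref{thm:rate} leaves room for bounds whose constants depend on the execution, and for subspaces of very large dimension.
For a broad class of algorithms, we exclude both.

\begin{definition}[Recovery]
An algorithm \emph{recovers consensus} if it satisfies (Validity) in $\B_2$ and, for every finite execution prefix $X$ in $\B_2$, there is a sequence $\rho_X(t)\to0$ with the following property.
In each continuation of $X$ by $1$-broadcastable graphs, there is a point $y$ with $\lVert x_i(t)-y\rVert\leq\rho_X(t)$ for all $i$ and all rounds $t$ after $X$.
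\end{definition}

Every $\alpha$-safe averaging algorithm recovers consensus, since the sets $P(t)$ are nested and a $1$-broadcastable round multiplies their diameter by at most $1-\alpha$.
So do Centroid~\cite{CBFN16c}, MidExtremes~\cite{FN18}, and BallMidpoint~\cite{AMS26}.
These memoryless averaging algorithms converge at a uniform geometric rate if, in each round, any two processes hear a common process, as they do in $1$-broadcastable graphs.

\begin{theorem}\label{thm:single}
Let $n\geq2d+2$, and let $f(t)>0$ tend to zero.
Every algorithm that recovers consensus has an execution in $\B_2$ such that, for every affine hyperplane $E\subseteq\IR^d$, we have $\max_i\dist(x_i(t),E)>f(t)$ for infinitely many $t$.
\end{theorem}
\begin{proof}
Use the standard initial vectors with $m=d+1$.
Call the processes in $[m]$ \emph{speakers} and the others \emph{listeners}.
There are at least $m$ listeners.
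A graph is \emph{admissible} if the speakers use a snapshot graph and hear no listener, and each listener hears exactly itself and all speakers, except that one listener may be deaf.
Admissible graphs are $2$-broadcastable.
Those without a deaf listener are $1$-broadcastable.

Only countably many views occur, so there are countably many subspaces spanned by solo values.
Fix a point $z\in\conv\{e_1,\dots,e_m\}$ with positive coordinates that lies in none of them other than $\IR^m$.

\medskip
\noindent\emph{Steering the speakers to $z$.}
For now, no listener is deaf.
Let $\rho_0$ be the recovery rate for the empty prefix.
Label each speaker's view $v$ after $t$ rounds with a vector $e_\ell$ such that $\sigma(v)_\ell\geq z_\ell$.
Such an $\ell$ exists, and it lies in $\past(v)$ because $z_\ell>0$.
By Lemma~\ref{lem:sperner}, all $m$ labels occur after some sequence $\omega_t$ of $t$ snapshot graphs.

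The solo value of a speaker is the limit of the continuation in which it is deaf and heard by everybody.
The limits of any two $1$-broadcastable continuations of $\omega_t$ are within distance $2\rho_0(t)$.
So each such limit $y$ satisfies $y_\ell\geq z_\ell-2\rho_0(t)$ for all $\ell$.
In round $r\leq t$ of $\omega_t$, the $\ell$th coordinate of every output is therefore at least $z_\ell-2\rho_0(t)-\rho_0(r)$.

By König's lemma, there is an infinite sequence $\omega$ each of whose prefixes is a prefix of infinitely many $\omega_t$.
Letting $t\to\infty$ and then $r\to\infty$ shows that the limit along $\omega$ is coordinatewise at least $z$.
Both vectors have coordinate sum~$1$, so they are equal.
From now on, the speakers follow $\omega$.

\medskip
\noindent\emph{Solo values of listeners.}
Fix a finite admissible prefix $X$.
For a listener $i$ and a round $T$ after $X$, let $\sigma_i(T)$ be the solo value of its view after round $T$ if it has not been deaf since $X$.
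This view does not depend on what happens to the other listeners.

Compare the continuation without deaf listeners with the one in which, after round $T$, process $i$ is deaf and heard by everybody.
Their limits are $z$ and $\sigma_i(T)$, and they have the same outputs in round $T$.
Hence $\lVert\sigma_i(T)-z\rVert\leq2\rho_X(T)$.
For every $T$, the span of $\{\sigma_i(T')\mid T'\geq T\}$ is closed and so contains $z$.
By the choice of $z$, it is $\IR^m$.

\medskip
\noindent\emph{Excluding all hyperplanes.}
We show by induction on $r=0,\dots,m$ that there is an $r$-dimensional subspace $L_r$ with the following property.
For all $\eps>0$ and all rounds $T$ after $X$, there is a finite admissible continuation of $X$ beyond round $T$ such that:
\begin{itemize}
\item only the first $r$ listeners are ever deaf in it, and only after round $T$;
\item every $F$ that is within distance $f(t)$ of the outputs of these $r$ listeners, in each of its rounds $t$, satisfies $\gamma(L_r,F)\leq\eps$.
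\end{itemize}
For $r=0$, take $L_0=\{0\}$.
Now let $r<m$, and let $i$ be the next listener.
There are arbitrarily large $T'$ with $\sigma_i(T')\notin L_r$.
Let $L_{r+1}$ be a limit, as in Lemma~\ref{lem:gap}(4), of the subspaces $W_{T'}=L_r+\IR\sigma_i(T')$ for these $T'$.

Given $\eps$ and $T$, take such a $T'\geq T$ with $\gamma(L_{r+1},W_{T'})\leq\eps/2$.
By Lemma~\ref{lem:gap}(3), there is an $\eta>0$ such that $\gamma(L_r,F)\leq\eta$ and $\dist(\sigma_i(T'),F)\leq\eta$ imply $\gamma(W_{T'},F)\leq\eps/2$.
Make $i$ deaf from round $T'+1$ to a round $T''$ with $\lVert x_i(T'')-\sigma_i(T')\rVert+f(T'')\leq\eta$.
Treat the first $r$ listeners as in the induction hypothesis for $\eta$ and $T''$.
Their outputs are not affected by $i$, and no two listeners are deaf in the same round.
Lemma~\ref{lem:gap}(2) completes the induction step.

The span of a hyperplane $E$ has dimension $m-1$.
Taking $r=m$ and $\eps=1/2$, we thus obtain a finite admissible continuation of $X$ in which, for every $E$, some output $x_i(t)$ has distance more than $f(t)$ from $E$.
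As $X$ was arbitrary, we can concatenate infinitely many such continuations.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

With one root, asymptotic consensus can be solved with a geometric convergence rate.
In the adversary of all $k$-broadcastable graphs with $k\geq2$, the optimal dimension $k-1$ of~\cite{FN26} is incompatible with any rate of convergence onto the agreed subspace, provided $n>k$ and $d\geq k$.
In large enough systems, each of $q$ suitably spaced deadlines costs exactly $k-1$ further dimensions.
For fixed $k$, a rate forces the dimension to grow polynomially in $m=\min\{n,d+1\}$.

These bounds concern the distance to one subspace per execution.
They do not limit how quickly the outputs become flat with respect to a subspace that changes over time, which happens geometrically by~\eqref{eq:thin}.
In particular, they do not settle whether the dependence on $d$ in the volume bound of~\cite{FN26} can be removed.

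We have not shown that Theorem~\ref{thm:rate} is tight when $m>k(k+1)/2$.
The only upper bound we know is the trivial dimension $m-1$.
We also do not know whether the recovery assumption in Theorem~\ref{thm:single} can be dropped if hyperplanes are replaced by lines.

\appendix

\section{Proofs for Section~\ref{sec:tools}}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
(1)
If $\dim L>\dim F$, then $L$ contains a unit vector orthogonal to $F$.

(2)
Let $u'\in L'$ have norm at most~$1$, and let $u$ be its orthogonal projection to $L$.
Then $\lVert u\rVert\leq1$ and $\dist(u',F)\leq\lVert u'-u\rVert+\dist(u,F)$.

(3)
Let $u\in L$ and $a\in\IR$ with $\lVert u+ap\rVert\leq1$.
Then $|a|\leq1/\delta$.
Since $\delta\leq\lVert p\rVert\leq1$, also $\lVert u\rVert\leq1+1/\delta\leq2/\delta$.
The claim follows from $\dist(u+ap,F)\leq\lVert u\rVert\gamma(L,F)+|a|\dist(p,F)$.

(4)
Choose an orthonormal basis of each $L_\nu$ that extends a fixed orthonormal basis of $L$.
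Along a subsequence these bases converge to an orthonormal system.
Let $L'$ be its span.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sperner}]
Rename the processes so that $A=[a]$.
Give a snapshot graph on $S$ with $b$ classes the sign $(-1)^{|S|-b}$.
The sign $\sgn(\omega)$ of a play $\omega$ is the product of the signs of its graphs.
Let $M(\omega)$ be the $a\times a$ matrix whose $i$th column is the label of process $i$.
We prove by induction on $a$ that
\[
\sum_\omega\sgn(\omega)\det M(\omega)=1\enspace,
\]
which implies the lemma.
For $a=1$ there is one play, with sign $1$ and label $e_1$.

Let $a>1$.
Each column of $M(\omega)$ sums to~$1$.
Adding all other rows to row $a$ and expanding along that row gives
\[
\det M(\omega)=\sum_{i=1}^a(-1)^{a+i}\det M_i(\omega)\enspace,
\]
where $M_i(\omega)$ is $M(\omega)$ without row $a$ and column $i$.
Fix $i$.
The matrix $M_i(\omega)$ depends only on the final views of the processes other than $i$.

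Suppose that another process hears $i$ in some step of $\omega$, and consider the last such step.
If the class of $i$ in this step is $\{i\}$, it is not the last class, and we merge it with the next one.
Otherwise, we replace the class $Q$ of $i$ by the two consecutive classes $\{i\}$ and $Q\setminus\{i\}$.
These operations are inverse to each other and reverse the sign.
They change only what $i$ hears in this step, and no other process hears $i$ later.
So they preserve $M_i(\omega)$, and these plays cancel in $\sum_\omega\sgn(\omega)\det M_i(\omega)$.

In the remaining plays, $i$ is alone in the last class of each of its steps.
It then occurs in no other process's view, so row $i$ of $M(\omega)$ vanishes outside column $i$.
For $i<a$, this gives $\det M_i(\omega)=0$.

For $i=a$, remove process $a$ from all steps and discard empty steps.
This is a sign-preserving bijection from the remaining plays to the plays of a labeled schedule on $[a-1]$, whose matrices are the $M_a(\omega)$.
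By the induction hypothesis, their signed determinants sum to~$1$.
\end{proof}

\end{document}
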